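# On the information available to local learning algorithms: a $\log^3$ law for two queues with small drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayesta, Foss, Jonckheere and Puricelli showed that a Local Learning Process (LLP), such as tabular Q-learning, can destabilize two queues if it acts badly at unvisited states. We prove a lower bound that holds for every state-invariant initialization. We consider planar nearest-neighbour systems with two actions, whose interior jump laws are within $O(\eta)$ of uniform and have drifts of order $\eta$ along a common direction. In the absence of boundaries, the number of past steps that can influence a typical decision is of exact order $\log^3(1/\eta)$ as $\eta\to0$. Now suppose that one action is stabilizing, while the other action and the fair mixture of the two make both queues grow. Then, for small $\eta$, every LLP is transient under at least one of the two labellings of the actions. If each step also supplies an independent binary hint about the labelling, the least bias that lets one LLP stabilize both labellings is of order $\log^{-3/2}(1/\eta)$. The proof rests on a duality with an aggregation process driven by a single random walk.

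## 1 Introduction

A tabular learning algorithm keeps a separate record for each state. On an infinite state space it keeps meeting states whose record is empty, and this can make a queueing system unstable. Known stability guarantees use extra resources, such as a simulator [12] or a given stabilizing policy [10].

Ayesta, Foss, Jonckheere and Puricelli [1] formalized the difficulty through Local Learning Processes (LLPs). An LLP chooses its action from the record at the current state. It then revises that record, and in doing so it may consult the record at the next state, as Q-learning does when it bootstraps. Theorem 4.1 of [1] states that, in a class of two-queue models, an LLP is transient if its probability $q$ of choosing a given action at a first visit lies in a certain interval.

That proof counts first visits, as one does for excited random walks [2]. It needs a restriction on $q$, and it needs drifts large enough to make first visits frequent. It places no limit on what the agent knows at later visits. When drifts are small, almost all visits are later visits, and bootstrapping might spread knowledge over the whole visited region.

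We determine how far knowledge does spread, for two actions whose jump laws are within $O(\eta)$ of simple random walk and drift in a common direction. Put $\Lambda=\log(1/\eta)$. We have three results for small $\eta$.

1. In the plane without boundaries, a typical decision has access to order $\Lambda^3$ past steps, however large the records are (Theorem 3.1).
2. Consequently, an LLP uses its actions with nearly the same frequencies in all such models (Theorem 3.2).
3. In the queueing model of Section 2.2, no LLP with a state-invariant initial environment is stable under both labellings of the actions. Binary hints of bias $\Delta$ remove the obstruction exactly when $\Delta$ is at least of order $\Lambda^{-3/2}$ (Theorem 4.1).

First visits cannot explain the third result. For every $q$, an agent with global memory that follows the same first-visit rule is stable under both labellings (Proposition 4.2). That proposition also shows that the condition on the size of the drifts cannot simply be deleted from Theorem 4.1 of [1].

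Our method is to trace the dependence of a decision backwards in time, as in the graphical method of Harris [6]. Limits on the spread of value information are also known for distributed dynamic programming [13], where messages cross one edge of a fixed graph per round. Here the messages follow a random trajectory. The backward process resembles diffusion-limited aggregation (DLA), except that its walker is never restarted.

We first bound its growth using two ideas from DLA. One is the Beurling estimate, as used by Kesten [7, 8]. The other is the accounting of capacity increments, as used by Halsey [5] and by Losev and Smirnov [11]. A renormalization of the kind familiar in percolation then gives the exact order.

Section 2 describes the setting, Section 3 treats the process without boundaries, and Section 4 states the main result. Section 5 lists open questions. All proofs are in the Appendix.

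## 2 Main setting

We write $|x|$ for the $\ell^1$ norm, $B_r=\{z\in\mathbb Z^2:|z|\le r\}$ and $\mathcal E=\{\pm e_1,\pm e_2\}$. The mean of a law $\mu$ on $\mathcal E$ is $d(\mu)$.

### 2.1 Local Learning Processes

The actions carry the labels $\mathcal A=\{-1,+1\}$. Let $(U_n)$ be i.i.d. uniform on $[0,1]$. Let $(Y_n)$ be an independent i.i.d. sequence of *hints* with values $\pm1$.

**Definition 2.1.** An LLP is given by a row $\beta_*\in\mathbb R^{\mathcal A}$ and measurable rules $\varphi,\psi$. Its environment starts from $\beta_0(x,\cdot)=\beta_*$ at every state $x$. At time $n$:

1. $A_n=+1$ if $U_n\le\varphi(\beta_n(X_n,\cdot))$, and $A_n=-1$ otherwise;
2. given the past and $(U_n,Y_n)$, the state $X_{n+1}$ has law $p(\cdot\mid X_n,A_n)$;
3. the single entry at $(X_n,A_n)$ is replaced by
$$\psi\big(\beta_n(X_n,\cdot),\ \beta_n(X_{n+1},\cdot),\ X_{n+1}-X_n,\ A_n,\ Y_n\big).$$

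We call $q=\varphi(\beta_*)\in[0,1]$ the *first-visit probability*.

The LLPs of [1] are those that ignore $Y_n$ and have $0<q<1$, so our lower bounds cover them. Hints are our addition. They are equivalent to observing an extra noisy cost $-A_nY_n$. Since one entry can encode any finite amount of discrete data, the definition places no real limit on the memory per state.

Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$ and $(U_i,Y_i)_{i<n}$.

**Definition 2.2.** An agent is *stable* if, from every initial state, $\sup_n\mathbb E|X_n|<\infty$ and every state is reached in finite mean time. It is *linearly transient* if, from every initial state, $\liminf_n|X_n|/n>0$ a.s.

### 2.2 Model 1: two queues with small drifts

Fix $\kappa>0$, a vector $v\in(0,\infty)^2$, and vectors $u_r,u_g\in\mathbb R^2$ such that
$$u_r\in(0,\infty)^2,\qquad u_r+u_g\in(0,\infty)^2,\qquad \langle u_g,(1,1)\rangle>0,\qquad\langle u_g,v\rangle<0.\tag{2.1}$$

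**Model 1.** The state space is $\mathbb Z_+^2$, jumps belong to $\mathcal E$, and there is a red action $r$ and a green action $g$.

- At interior states, action $j\in\{r,g\}$ has a jump law $\mu_j$ with $d(\mu_j)=\eta u_j$ and $|\mu_j(e)-\frac14|\le\eta/\kappa$ for all $e\in\mathcal E$.
- On the axes, under either action, each jump that stays in $\mathbb Z_+^2$ has probability at least $\kappa$. Except at the origin, the mean jump $d$ there satisfies $\langle d,v\rangle\le-\kappa$.

For $\theta\in\{-1,+1\}$ and $\Delta\in[0,1]$, let $\mathcal M_\theta$ be the model in which label $\theta$ is green, label $-\theta$ is red, and $\mathbb EY_n=\theta\Delta$.

The designer of an LLP may know everything except the bit $\theta$. If $\Delta=0$, the hints carry no information.

**Example: load balancing.** Take Example 1 of [1], observed at its jump times. Jobs arrive at rate $\frac12+2\eta$. Each server works at rate $\frac14-\eta$ when both are busy, and at rate $6$ when it alone is busy. The rate of arrivals routed to the first queue is $\frac14+\eta$ under red and $\frac14+4\eta$ under green. For small $\eta$ this is Model 1, with
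$$u_r=(2,2),\qquad u_g=(5,-1),\qquad v=(1,6).$$

Theorem 4.1 of [1] assumes $1-\alpha_1<\varrho-\alpha_0$. Here $(\alpha_0,\alpha_1)$ is an interval of red frequencies whose drift lies in the quadrant, and $\varrho$ is the smaller drift along a common direction. The example meets the other assumptions of that theorem. This one fails for small $\eta$, since $\alpha_0\ge1/3$ and $\varrho=O(\eta)$.

## 3 Model 2: the free process

As in [1], we first remove the boundary.

**Model 2.** The state space is $\mathbb Z^2$ and $|\mathbb EY_n|\le\Delta$. Each label $a$ has a jump law $\mu_a$ on $\mathcal E$. For some unit vector $l$,
$$|\mu_a(e)-\tfrac14|\le\eta/\kappa,\qquad\langle d(\mu_a),l\rangle\ge\kappa\eta\qquad(a\in\mathcal A,\ e\in\mathcal E).$$

After decreasing $\kappa$ if necessary, the interior laws of $\mathcal M_\theta$ define an instance of Model 2. We call it the *free process* of $\mathcal M_\theta$.

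The steps that can influence the record at $x$ are determined by the path. Set $K_0(x)=\emptyset$ and
$$K_{n+1}(X_n)=K_n(X_n)\cup K_n(X_{n+1})\cup\{n\},\tag{3.1}$$
with $K_{n+1}(x)=K_n(x)$ for $x\ne X_n$. We call $K_n:=K_n(X_n)$ the *dependence set* at time $n$. Given the path, no LLP can use at time $n$ a hint with index outside $K_n$ (Lemma B.1). A suitable LLP has all the hints indexed by $K_n$ at its disposal (Appendix D).

**Theorem 3.1.** *For every $\varepsilon>0$ there are $D_0,\eta_0>0$, depending only on $\varepsilon$ and $\kappa$, such that for $\eta<\eta_0$ and any LLP in Model 2,*
$$\liminf_{N\to\infty}\frac1N\,\#\big\{n<N:\ \Lambda^3/D_0\le\#K_n\le D_0\Lambda^3\big\}\ge1-\varepsilon\quad\text{a.s.}$$

The exponent has a simple reading. The current state has been visited about $\Lambda$ times, and information from within distance about $\Lambda$ has reached it. Each of the $\Lambda^2$ states in that region contributes about $\Lambda$ steps. Since $K_n=\emptyset$ at a first visit, the theorem also shows that the frequency of first visits vanishes as $\eta\to0$.

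**Theorem 3.2.** *For every $\varepsilon>0$ there are $c_0,\eta_0>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. For every $\eta<\eta_0$ and every LLP there is a number $\bar\alpha$ such that, in every instance of Model 2 with $\Delta\le c_0\Lambda^{-3/2}$,*
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}\mathbf 1(A_n=+1)-\bar\alpha\Big|\le\varepsilon\quad\text{a.s.}$$

Theorem 3.1 of [1] gives each LLP a limiting action frequency in each model. The point here is that $\bar\alpha$ does not depend on the model.

## 4 Main result for LLPs

**Theorem 4.1.** *There are $c_0,C_0,\eta_0>0$, depending only on $u_r,u_g,v,\kappa$, such that the following holds in Model 1 for $\eta<\eta_0$.*

*(i) If $\Delta\le c_0\Lambda^{-3/2}$, and in particular if $\Delta=0$, every LLP is linearly transient in at least one of $\mathcal M_{+1}$ and $\mathcal M_{-1}$.*

*(ii) If $\Delta\ge C_0\Lambda^{-3/2}$, then for every $q\in[0,1]$ some LLP with first-visit probability $q$ is stable in both.*

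If $\Delta=0$ and the LLP treats the labels symmetrically, its state process has the same law in both models, so it is linearly transient in both. This covers Q-learning as in [1] with equal initial entries.

The next result identifies locality as the cause of (i).

**Proposition 4.2.** *In Model 1, let $\Delta=0$ and let $\eta$ be small. Fix any $q\in[0,1]$.*

*(a) For each $\theta$, some LLP with first-visit probability $q$ is stable in $\mathcal M_\theta$.*

*(b) Some history-dependent agent that plays $+1$ with probability $q$ at every first visit is stable in both models.*

Applied to the example, part (a) shows that Theorem 4.1 of [1] is false without the condition $1-\alpha_1<\varrho-\alpha_0$. It also shows that "at least one" cannot be replaced by "both" in Theorem 4.1(i).

**Main steps of the proof.**

1. For simple random walk, the backward aggregation process has radius proportional to the number of returns to its starting point (Appendix A).
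2. Duality and a change of measure on windows of length $O(\eta^{-2})$ give Theorems 3.1 and 3.2 (Appendix B).
3. Under one labelling, red then has frequency at least $\frac12-\varepsilon$, and both queues grow (Appendix C).
4. A majority vote over order $\Lambda^3$ recent hints gives the converse (Appendix D).

## 5 Conclusion, extensions and future work

In Model 1 without informative hints, no choice of state-invariant initialization, update rule or memory per state makes local learning reliable. The limitation lies in the update, which passes information only against the direction of a jump. An agent allowed to write at the state where it arrives could carry its whole history along.

We determine the threshold only up to constants. Our proofs also use that both jump laws are within $O(\eta)$ of uniform. We do not know whether $\Lambda^{-3/2}$ remains the threshold when the hints are replaced by a difference between the covariances of the two actions.

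## Appendix A. Mathematical framework

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line. Let $Z$ be simple random walk on $\mathbb Z^2$ started at $0$, and let $\sigma_m$ be its $m$-th return time to $0$. Define a cluster by $G_0=\{0\}$ and
$$G_k=\begin{cases}G_{k-1}\cup\{Z_{k-1}\}&\text{if }Z_k\in G_{k-1},\\ G_{k-1}&\text{otherwise.}\end{cases}$$
A time $k\ge1$ is *useful* if $Z_k\in G_{k-1}$. Let $G'_k\supset G_k$ be the cluster that follows the same rule from $G'_0=B_1$. Both clusters are connected. We write $\operatorname{rad}A=\max_{z\in A}|z|$.

### A.1 Standard facts

**(F1)** [9, Chapter 4]. The potential kernel $\mathfrak a\ge0$ satisfies $\mathfrak a(z)\le C\log(2+|z|)$, and $\mathfrak a(Z_k)-\#\{j<k:Z_j=0\}$ is a martingale. From any starting point, the mean number of visits to $x$ before hitting $y\neq x$ is at most $2\mathfrak a(x-y)$. The number $W$ of visits to $x$ during an excursion from $y$ has mean $1$.

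It follows that $\mathbb EW^2\le C\log(2+|x-y|)$. For independent copies of $W$ and $\delta\in(0,1)$, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
$$\mathbb P\big(W_1+\dots+W_m\le(1-\delta)m\big)\le\exp\Big(-\frac{c\,\delta^2m}{\log(2+|x-y|)}\Big).\tag{A.1}$$

**(F2)** [9, Sections 6.4 and 6.6]. Let $A\ni0$ be finite. Let $\tau_A\ge0$ be its hitting time and $\omega_A$ its harmonic measure from infinity, extended by zero outside $A$. The function $h_A(y)=\mathfrak a(y)-\mathbb E_y\mathfrak a(Z_{\tau_A})$ vanishes on $A$ and satisfies
$$0\le h_A\le\mathfrak a,\qquad \tfrac14\sum_{e\in\mathcal E}h_A(y+e)-h_A(y)=\omega_A(y).$$
For $z\notin A$, the capacity $\operatorname{cap}A=\sum_y\omega_A(y)\mathfrak a(y)$ satisfies
$$\operatorname{cap}(A\cup\{z\})-\operatorname{cap}A=h_A(z)\,\omega_{A\cup\{z\}}(z).$$

**(F3)** If $A\ni0$ is connected and has radius $r\ge1$, then $|\operatorname{cap}A-\frac2\pi\log r|\le C$ [9, Lemma 6.6.7]. Moreover $\max_y\omega_A(y)\le Cr^{-1/2}$, which is the Beurling estimate [8].

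**(F4)** (Khas'minskii's argument.) Let $V$ be a sum of adapted terms in $[0,1]$. Suppose that, at every time, the terms still to come have conditional mean sum at most $M\ge1$. Then $\mathbb P(V>t)\le2e^{-ct/M}$ and $\mathbb Ee^{cV/M}\le2$. The same bounds hold conditionally for the remainder after a stopping time. Indeed, by Markov's inequality each further increase of $2M+1$ has conditional probability at most $\frac12$.

### A.2 A first bound on the radius

Put $f(r,m)=\mathbb P(\operatorname{rad}G'_{\sigma_m}\ge r)$.

**Lemma A.1.** *For all large integers $r$ and all $m\ge1$,*
$$f(r,m)\le2m\exp\Big(-\frac{c\sqrt r}{m\log r}\Big).$$

*Proof.* Let $\zeta$ be the first time at which the radius equals $r$. Put $w_k=\omega_{G'_k}(Z_{k-1})$ if a new site is added at time $k\le\zeta$, and $w_k=0$ otherwise.

**Step 1: reaching radius $r$ requires a large total weight.** A site $z$ added at time $k$ is adjacent to $Z_k\in G'_{k-1}$. By (F2) and (F3),
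$$h_{G'_{k-1}}(z)\le4\,\omega_{G'_{k-1}}(Z_k)\le C(\operatorname{rad}G'_{k-1})^{-1/2}.$$
The capacity therefore increases by at most $Cw_k(\operatorname{rad}G'_{k-1})^{-1/2}$ at time $k$. By (F3), for a small absolute constant $b$, it increases by at least $1$ while the radius goes from $\lceil br\rceil$ to $r$. Hence, on $\{\zeta<\infty\}$,
$$\sum_{k\le\zeta}w_k\ge c\sqrt r.\tag{A.2}$$

**Step 2: one excursion contributes little.** Condition on the past up to a time $s$, and let $\sigma$ be the first visit to $0$ after $s$. We claim that
$$\mathbb E\sum_{s<k\le\sigma}w_k\le C\log r.\tag{A.3}$$
Since $w_k=0$ unless $Z_{k-1}\in B_r$, the strong Markov property lets us assume $Z_s\in B_r$.

We always have $h_{G'_{k+1}}(Z_{k+1})=h_{G'_k}(Z_{k+1})$. Indeed, if the cluster changes then $Z_{k+1}\in G'_k$, and both sides vanish. By (F2),
$$h_{G'_k}(Z_k)-\sum_{j<k}\omega_{G'_j}(Z_j)$$
is a martingale. Optional stopping, the bounds $0\le h\le\mathfrak a$ and (F1) give
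$$\mathbb E\sum_{s\le j<\sigma}\omega_{G'_j}(Z_j)\le\sup_{N\ge s}\mathbb E\,\mathfrak a(Z_{\sigma\wedge N})\le\mathfrak a(Z_s)+1.$$

Suppose a site is added at a time $k\in(s,\sigma)$ with $k\le\zeta$. With conditional probability $\frac14$ we have $Z_{k+1}=Z_{k-1}\ne0$. In that case $G'_{k+1}=G'_k$, and the term $j=k+1$ of the last sum equals $w_k$. The left side of (A.3) is thus at most $1+4(\mathfrak a(Z_s)+1)$, which proves the claim.

If $\zeta\le\sigma_m$, then by (A.2) one of the first $m$ excursions contributes at least $c\sqrt r/m$. We conclude by (A.3), (F4) and a union bound. ∎

### A.3 Linear growth

**Proposition A.2.** *There is $C_1$ such that $\mathbb P(G_{\sigma_M}\subset B_{C_1M})\to1$ as $M\to\infty$.*

*Proof.* **Step 1: a recursion.** Take integers $r\ge2$, $k\ge3$ and $1\le m\le r$, and take $\delta\in(0,1)$. Let $R=kr$ and $1\le M<(k-2)(1-\delta)m$. We prove
$$f(R,M)\le CR^6f(r,m)^2+CR^3\exp(-c\,\delta^2m/\log R).\tag{A.4}$$

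For a time $s$, restart the cluster at time $s$ from $Z_s+B_1$. Let $\zeta(s)$ be the time at which it reaches distance $r$ from $Z_s$. Let $s^+$ be the $m$-th return to $Z_s$ after $s$. We use two terms.

- The time $s$ is *fast* if $\zeta(s)\le s^+$. Given the past at time $s$, this has probability $f(r,m)$.
- It is *poor* if the walk visits $0$ fewer than $(1-\delta)m$ times in $(s,s^+]$. If $Z_s\in B_R$, this has conditional probability at most $\exp(-c\delta^2m/\log R)$, by (A.1).

Suppose that $\operatorname{rad}G'_{\sigma_M}\ge R$. Tracing the additions backwards gives sites $z_0,\dots,z_J\in B_R$ with $|z_0|\le1$ and $|z_J|=R$, and times $0<t_1<\dots<t_J\le\sigma_M$, such that
$$(Z_{t_i-1},Z_{t_i})=(z_i,z_{i-1}).$$
Cut this path each time it first reaches distance $r$ from the start of the current piece. There are at least $k-1$ complete pieces.

To the piece from $z_i$ to $z_{i'}$ associate the interval $(s,t_{i'}]$, where $s=t_{i+1}$. These intervals are disjoint. We have $Z_s=z_i$ and $z_{i+1}\in z_i+B_1$, so $\zeta(s)\le t_{i'}$. If $s$ is neither fast nor poor, its interval contains at least $(1-\delta)m$ visits to $0$. By the bound on $M$, this holds for at most $k-3$ pieces.

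Let $I=\{s<\sigma_M:Z_s\in B_R\}$. We have shown that $I$ contains a poor time, or two fast times $s,s'$ with $\zeta(s)<s'$. By (F1), the conditional mean number of elements of $I$ from any stopping time onwards is at most
$$\#B_R\,(M+C\log R)\le CR^3.$$
A union bound, with the strong Markov property at $\zeta(s)$, gives (A.4).

**Step 2: iteration.** Choose $r_0$ large and $m_0=\lceil r_0^{1/4}\rceil$. By Lemma A.1, $f(r_0,m_0)\le r_0^{-20}$. Define
$$k_j=\lceil\sqrt{r_j}\,\rceil,\qquad r_{j+1}=k_jr_j,\qquad\delta_j=m_j^{-1/4},$$
and let $m_{j+1}$ be the largest integer strictly below $(k_j-2)(1-\delta_j)m_j$. By induction, $r_j^{1/4}\le m_j\le r_j$ and
$$\frac{m_{j+1}}{r_{j+1}}\ge\Big(1-\frac3{k_j}-\delta_j\Big)\frac{m_j}{r_j}.$$
For large $r_0$ the losses $3/k_j+\delta_j$ sum to less than $\frac12$. Hence $m_j\ge br_j$ for all $j$, with $b=m_0/(2r_0)$.

If $f(r_j,m_j)\le r_j^{-20}$, then (A.4) gives
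$$f(r_{j+1},m_{j+1})\le Cr_j^{-31}\le r_{j+1}^{-20}.$$
So $f(r_j,m_j)\le r_j^{-20}$ for all $j$.

Finally, let $m_j\le M<m_{j+1}$. Apply (A.4) with $r=r_j$, $m=m_j$, $\delta=\frac12$ and $k=\lceil2M/m_j\rceil+3$. Then $k\le6k_j$ and $R\le6M/b$, so $f(R,M)\le Cr_j^{-31}\to0$. ∎

**Proposition A.3.** *With probability tending to one as $L\to\infty$, every site of $B_L$ is visited at $L$ or more useful times up to $\sigma_{83L}$.*

*Proof.* Fix $z\in B_L$ and a shortest path $0=z_0,\dots,z_J=z$. Put $t_0=0$. Let $t_i$ be the first time after $t_{i-1}$ at which the walk completes a step from $z_i$ to $z_{i-1}$. By induction, $z_i\in G_{t_i}$. Let $V_i$ count the visits to $0$ in $(t_{i-1},t_i]$.

At time $t_{i-1}$ the walk is at a site within distance $2$ of $z_i$. An excursion from $z_i$ reaches that site with probability at least $1/16$. By (F1), the walk therefore visits $0$ at most $16$ times on average before hitting $z_i$. It then starts on average four excursions from $z_i$, up to and including the one that begins with the required step. By Wald's identity, the conditional mean of $V_i$ is at most $20$.

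From an arbitrary position, the remainder of $V_i$ has mean at most $2\mathfrak a(z_i)+4\le C\log L$. By (F4), its exponential moment of order $s=c/\log L$ is at most $2$. Apply this at each visit to $0$ in the identity
$$e^{sV_i}-1=(e^s-1)\sum_{j=1}^{V_i}e^{s(V_i-j)}.$$
Given the past at $t_{i-1}$, the mean of $e^{sV_i}$ is then at most $1+40(e^s-1)\le e^{80s}$. Since $J\le L$,
$$\mathbb P(V_1+\dots+V_J\ge81L)\le e^{-sL}.$$

A union bound over $z$ shows that $B_L\subset G_{\sigma_{81L}}$ with probability tending to one. On that event, all later visits to $B_L$ are useful. By (A.1), the next $2L$ excursions from $0$ visit each site of $B_L$ at least $L$ times, except with probability $CL^2e^{-cL/\log L}$. ∎

**Corollary A.4.** *For every $\varepsilon>0$ there is $D$ such that, for all large $m$, the following hold together with probability at least $1-\varepsilon$:*

*(a) $G_m\subset B_{D\log m}$;*

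*(b) at most $D\log^3m$ times in $[1,m]$ are useful;*

*(c) for $L=\lfloor(\log m)/D\rfloor$, each site of $B_L$ is visited at $L$ or more useful times in $[1,m]$.*

*Moreover, uniformly in $m\le T\le m\log^3m$,*
$$\mathbb P\big(Z_k\in B_{D\log m}\text{ for some }m<k\le T\big)\to0\qquad(m\to\infty).\tag{A.5}$$

*Proof.* The number of returns to $0$ by time $m$, divided by $\log m$, converges in law to an exponential variable [3]. So (a) and (c) follow from Propositions A.2 and A.3.

Each site receives on average at most $C\log m$ visits by time $m$. So (b) follows from (a) and Markov's inequality, after enlarging $D$. Enlarging $D$ only weakens (a) and (c).

By the local limit theorem, the mean number of visits to $0$ in $(m,2T]$ is at most $C\log(2T/m)=O(\log\log m)$. From any point of $B_{D\log m}$, the mean number of visits to $0$ in $T$ steps is at least $c\log m$ for large $m$. The strong Markov property bounds the probability in (A.5) by the ratio of these two quantities. ∎

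## Appendix B. Proofs of Theorems 3.1 and 3.2

From now on, $c$ and $C$ may depend on the fixed parameters of the model. They do not depend on $\eta$, $\Delta$ or the agent.

### B.1 Duality

Given a path and the variables $(U_i,Y_i)$, rules 1 and 3 of Definition 2.1 determine all actions and records. The *replay from time $s$* resets every record to $\beta_*$ at time $s$. It then applies these two rules along the same path, with the same $(U_i,Y_i)$.

**Lemma B.1.** *Fix a path $X_0,\dots,X_n$.*

*(i) The row $\beta_n(x,\cdot)$ is a function of $(U_i,Y_i)_{i\in K_n(x)}$.*

*(ii) If $K_n(x)\subset[s,n)$, this row equals its value in the replay from time $s$.*

*(iii) Put $Z_k=X_{n-k}-X_n$. For $1\le k\le n$, we have $n-k\in K_n$ if and only if $k$ is useful for $Z$.*

*Proof.* The update at time $n$ depends only on the jump, on $(U_n,Y_n)$, and on the rows at $X_n$ and $X_{n+1}$. Thus (i) and (ii) follow from (3.1) by induction on $n$. The induction for (ii) starts at $n=s$, where $K_s(x)=\emptyset$ means that $x$ has never been updated.

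For (iii), we claim that
$$K_n=\{n-j:\ j\le k\text{ is useful}\}\ \cup\bigcup_{z\in G_k}K_{n-k}(X_n+z).$$
This holds for $k=0$. On going back one more step, (3.1) changes only the set at $X_n+Z_{k+1}$. If $Z_{k+1}\in G_k$, this contributes the index $n-k-1$ and the set at $X_n+Z_k$. Otherwise it contributes nothing. This is the rule that defines $G_{k+1}$, so the claim follows. Now take $k=n$. ∎

### B.2 Comparison with simple random walk

Under a reference law $\mathbb P^0$, let the jumps be i.i.d. uniform on $\mathcal E$ and independent of $(U_i,Y_i)$, which keep their law. In Model 2, given $\mathcal F_s$, the data of the next $t$ steps have density $\prod_i4\mu_{A_i}(X_{i+1}-X_i)$ with respect to $\mathbb P^0$. The second moment of this density is at most $(1+16\eta^2/\kappa^2)^t$. By Cauchy–Schwarz, any event $E$ determined by these data satisfies
$$\mathbb P(E\mid\mathcal F_s)\le e^{C\eta^2t}\,\mathbb P^0(E)^{1/2},\qquad
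\big|\mathbb P(E\mid\mathcal F_s)-\mathbb P^0(E)\big|\le(e^{C\eta^2t}-1)^{1/2}.\tag{B.1}$$
The event may also depend on the independent variable $U_{s+t}$.

If $t$ is fixed and $E_n\in\mathcal F_{n+1}$, then
$$\frac1N\sum_{t\le n<N}\big(\mathbf 1_{E_n}-\mathbb P(E_n\mid\mathcal F_{n-t})\big)\to0\quad\text{a.s.}\tag{B.2}$$
This is the martingale strong law, applied in each residue class modulo $t+1$.

### B.3 Proof of Theorem 3.1

Fix $\varepsilon$ and take $D$ from Corollary A.4. Set
$$H=\frac6{\kappa^2\varepsilon},\qquad m=\lfloor\eta^{-2}/\Lambda\rfloor,\qquad T=\lceil H\eta^{-2}\rceil,\qquad\rho=D\log m.$$
Below, $o(1)$ refers to $\eta\to0$ and is uniform in the LLP and the model. We discard three kinds of times $n\ge T$.

**First kind:** the reversal of the last $m$ steps violates (a), (b) or (c). Under $\mathbb P^0$ this reversal is a simple random walk, and $\eta^2m\to0$. By (B.1) and (B.2), these times have upper density at most $\varepsilon+o(1)$.

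**Second kind:** $|X_i-X_n|\le\rho$ for some $i\in[n-T,n-m)$. Since $\eta^2T$ is bounded, (A.5), (B.1) and (B.2) give upper density $o(1)$.

**Third kind:** $|X_i-X_n|\le\rho$ for some $i<n-T$. Put
$$S_n=\langle X_n,l\rangle,\qquad W_n=\max_{i\le n}S_i-S_n,\qquad b=\kappa\eta T/4.$$
For small $\eta$ we have $b\ge\rho$. A time of the third kind therefore satisfies $S_n-S_{n-T}\le2b$ or $W_{n-T}\ge b$.

The drifts of $S$ over $T$ steps sum to at least $4b$. By Chebyshev's inequality, the first alternative has conditional probability at most $T/(2b)^2\le4/(\kappa^2H)$ given $\mathcal F_{n-T}$.

For the second alternative, let $\Phi(w)=\int_0^w\min(t^+,b)\,dt$. Then $\Phi(W_{n+1})=\Phi(W_n-S_{n+1}+S_n)$, and $\Phi'$ is $1$-Lipschitz. Hence
$$\mathbb E[\Phi(W_{n+1})-\Phi(W_n)\mid\mathcal F_n]\le-\kappa\eta\min(W_n,b)+\tfrac12.$$
The process $\Phi(W_n)$ is nonnegative and has bounded increments. By the martingale strong law, $\{n:W_n\ge b\}$ has upper density at most $1/(2\kappa\eta b)\le2/(\kappa^2H)$. Together with (B.2), this bounds the upper density of the third kind by $\varepsilon$.

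Consider any remaining time $n$. The backward cluster after $m$ steps lies in $B_\rho$, and the reversed path does not visit $B_\rho$ afterwards. By Lemma B.1(iii), for small $\eta$,
$$K_n\subset[n-m,n)\quad\text{and}\quad L^3\le\#K_n\le D\log^3m\tag{B.3}$$
outside a set of times of upper density at most $3\varepsilon$. Since $\log m\sim2\Lambda$ and $\varepsilon$ was arbitrary, the theorem follows. ∎

### B.4 Proof of Theorem 3.2

Keep the notation of B.3. Let $\widetilde A_n$ be the action at time $n$ in the replay from time $n-m$. The initial environment is state-invariant, so $\widetilde A_n$ is a fixed function of the last $m$ jumps, the last $m$ hints and $U_{n-m},\dots,U_n$. This function depends only on $m$ and the LLP. Define $\bar\alpha$ as the probability that it equals $+1$ when all its inputs are independent, the jumps are uniform and the hints are fair.

Work under $\mathbb P^0$ and condition on the $m$ jumps. Suppose their reversal satisfies (b). By Lemma B.1(i) and (iii), applied to the replay, $\widetilde A_n$ depends on a fixed set of at most $D\log^3m\le8D\Lambda^3$ hints. The same second-moment bound as in (B.1) shows that their law is within total variation distance
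$$\big((1+\Delta^2)^{8D\Lambda^3}-1\big)^{1/2}\le\big(e^{8Dc_0^2}-1\big)^{1/2}$$
of the fair law. Choose $c_0$ so that this is at most $\varepsilon$. Then $|\mathbb P^0(\widetilde A_n=+1)-\bar\alpha|\le2\varepsilon$. For small $\eta$, (B.1) gives
$$\big|\mathbb P(\widetilde A_n=+1\mid\mathcal F_{n-m})-\bar\alpha\big|\le3\varepsilon.$$

By (B.3) and Lemma B.1(ii), $A_n=\widetilde A_n$ outside a set of upper density at most $3\varepsilon$. Now (B.2) proves the theorem with $6\varepsilon$ in place of $\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.1(i)

By (2.1), we can choose $\varepsilon>0$ so that the compact segment
$$\Gamma=\{\alpha u_r+(1-\alpha)u_g:\ \tfrac12-\varepsilon\le\alpha\le1\}$$
lies in $(0,\infty)^2$. Apply Theorem 3.2 with this $\varepsilon$. Take $\theta=-1$ if $\bar\alpha\ge\frac12$, and $\theta=+1$ otherwise.

**The free process.** Let $X'$ be the free process of $\mathcal M_\theta$, started at $0$. Its lower frequency of red actions is at least $\frac12-\varepsilon$. By the martingale strong law, all limit points of $X'_n/n$ lie in $\eta\Gamma$. In particular, both coordinates of $X'$ are a.s. bounded below.

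The sum of the coordinates has steps $\pm1$ and dominates a walk with positive bias. It therefore stays nonnegative forever with some probability $2\pi_0>0$. Choose $N$ so large that, with probability at least $\pi_0$,
$$X'_{n,1}+X'_{n,2}\ge0\quad\text{and}\quad\min(X'_{n,1},X'_{n,2})>-N\qquad\text{for all }n.\tag{C.1}$$

**The queueing process.** Call $t$ a *launch time* if $|X_t|>\max_{i<t}|X_i|$ and both coordinates of $X_t$ are at least $N$. At such a time, every record in $\{x:|x|\ge|X_t|\}$ still equals $\beta_*$. We can thus couple $(X_{t+n}-X_t)_{n\ge0}$ with $X'$ so that they agree forever on the event (C.1). Writing $E=\{\liminf|X_n|/n>0\}$, we obtain $\mathbb P(E\mid\mathcal F_t)\ge\pi_0$ whenever $t$ is a launch time.

The steps $e_1$ and $e_2$ always have probability bounded away from zero. Hence $|X_n|$ is a.s. unbounded and sets infinitely many records. After each record, a run of $N$ steps $e_1$ and $N$ steps $e_2$ has probability bounded away from zero, and it ends at a launch time. By the conditional Borel–Cantelli lemma, there are infinitely many launch times a.s.

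Lévy's zero–one law gives $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$. Therefore $\mathbb P(E)=1$. ∎

## Appendix D. Proofs of Theorem 4.1(ii) and Proposition 4.2

Put $T_0=\lceil\eta^{-1/2}\rceil$. Let $R_t$ count the times $n\in[t,t+T_0)$ at which the action is red and $X_t,\dots,X_n$ are all interior.

**Lemma D.1.** *There is $\varepsilon_0\in(0,1)$, independent of $\eta$, such that the following holds for small $\eta$. An agent is stable in $\mathcal M_\theta$ if, for some integer $J\ge1$, every initial state and every $t$,*
$$\mathbb E\Big[\sum_{j<J}R_{t+jT_0}\ \Big|\ \mathcal F_t\Big]\le\varepsilon_0JT_0\quad\text{a.s.}$$

*Proof.* Let $\chi=-\langle u_g,v\rangle>0$. Suppose $|X_t|>T_0$, and add up the one-step drifts of $\langle X_n,v\rangle$, given the states and actions, over $[t,t+T_0)$.

- If all these states are interior, the sum is $-\chi\eta T_0+\eta\langle u_r-u_g,v\rangle R_t$.
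- Otherwise it is at most $-\kappa+C\eta T_0\le-\chi\eta T_0$, since $\eta T_0\to0$.

Take $\varepsilon_0=\chi/(2\langle u_r-u_g,v\rangle)$ and $T=JT_0$. The process $V_i=\langle X_{iT},v\rangle$ has bounded increments. Its conditional drift is at most $-\chi\eta T/2$ whenever $|X_{iT}|>T$.

The usual drift argument [4] now applies, with constants that may depend on $\eta$ and $J$. For small $s>0$ there are $\lambda<1$ and $C'$ such that
$$\mathbb E[e^{sV_{i+1}}\mid\mathcal F_{iT}]\le\lambda e^{sV_i}+C'.$$
This gives $\sup_n\mathbb E|X_n|<\infty$. By optional stopping, the conditional mean time to reach $B_T$ from time $iT$ is at most a constant times $1+V_i$. From $B_T$, any given state is reached within a bounded number of steps with probability bounded away from zero, whatever the history. Repeating such attempts gives a finite mean hitting time. ∎

### D.1 Proof of Theorem 4.1(ii)

Let $\varepsilon=\varepsilon_0/4$ and $m=\lfloor\varepsilon T_0\rfloor$. Take $D$ and $L$ from Corollary A.4. Then $L\ge c\Lambda$ for small $\eta$.

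**The update rule.** Let $j_i$ be the number of visits to $X_i$ before time $i$. At time $n$, state $x$ holds the finite set
$$\{(X_i-x,\ j_i,\ Y_i):\ i\in K_n(x)\}.$$
The update forms the union of three sets: the set at $X_n$, the set at $X_{n+1}$ with its positions shifted by $X_{n+1}-X_n$, and $\{(0,j_n,Y_n)\}$. Here $j_n$ is the number of triples with position $0$ already held at $X_n$. The result is encoded as an integer and written at $(X_n,A_n)$. The set held by a state is the union of the sets in its two entries. This is an update of the form in Definition 2.1.

**The decision rule.** If the current set is empty, play $+1$ with probability $q$. Otherwise, for each $z\in B_L$, select the $L$ triples with position $z$ that have the largest visit numbers, or all of them if there are fewer. Play the sign of the sum of the selected hints, with $+1$ in case of a tie.

**The error probability.** Condition on $\mathcal F_t$. Use a maximal coupling at each step to construct i.i.d. uniform jumps that are independent of the hints. Except with probability $C\eta T_0$, they agree with all jumps made from interior states during $[t,t+T_0)$.

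Fix $n\in[t+m,t+T_0)$. With probability at least $1-\varepsilon$, the reversal of the last $m$ uniform jumps satisfies (c). Suppose that it does, that the coupling succeeds, and that $X_t,\dots,X_n$ are interior. By Lemma B.1(iii), $X_n$ has been visited before, and every selected hint has its index in $[n-m,n)$. There are at least $L^3$ such indices, and they are determined by the uniform jumps.

Given those jumps, Hoeffding's inequality shows that the hints at these indices have a wrong or tied majority with probability at most $e^{-\Delta^2L^3/2}$. Counting the first $m$ times of the window as errors, we obtain
$$\mathbb E[R_t\mid\mathcal F_t]\le T_0\big(2\varepsilon+C\eta T_0+e^{-\Delta^2L^3/2}\big).\tag{D.1}$$
For large $C_0$ and small $\eta$, this is at most $\varepsilon_0T_0$ under both labellings. Lemma D.1 with $J=1$ completes the proof. ∎

### D.2 Proof of Proposition 4.2

By the argument for (D.1), for any agent, first visits contribute at most $T_0(2\varepsilon+C\eta T_0)$ to $\mathbb E[R_t\mid\mathcal F_t]$.

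For (a), let the LLP mark each state it leaves. It plays $\theta$ at marked states, and plays $+1$ with probability $q$ elsewhere. Red is used only at first visits, so Lemma D.1 applies with $J=1$.

For (b), put $N=\lceil\eta^{-3}\rceil$. At a previously visited state, the agent plays the sign of
$$\sum_iA_i\Big\langle X_{i+1}-X_i-\tfrac\eta2(u_r+u_g),\ u_g-u_r\Big\rangle,$$
with $+1$ in case of a tie. The sum runs over the last $N$ steps made from interior states, or over all of them if there are fewer. Each term is bounded. Whichever action is taken, its conditional mean is $\frac12\theta\eta\|u_g-u_r\|_2^2$.

Condition on $\mathcal F_t$ and consider the $j$-th interior time from $t$ onwards, for $j>N$. By Azuma's inequality, the sign at that time is wrong with probability at most $e^{-c\eta^2N}\le e^{-c/\eta}$. Therefore
$$\mathbb E\Big[\sum_{j<J}R_{t+jT_0}\ \Big|\ \mathcal F_t\Big]\le JT_0\big(2\varepsilon+C\eta T_0+e^{-c/\eta}\big)+N.$$
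With $J=N$ and $\eta$ small, Lemma D.1 applies under both labellings. ∎
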